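# The Cost of Independent Sampling for Kronecker Ridge Leverage Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The core update in a regularized Tucker decomposition is a ridge regression problem whose design matrix is a Kronecker product of $N$ factors. Fast algorithms sample a row by drawing its $N$ indices independently from the classical leverage scores of the factors. Their sample size is proportional to the number of columns, even when the effective dimension $d$ is far smaller. We ask how many samples are needed if the $N$ distributions are chosen as well as possible. We show that the worst-case answer for a $(1+\varepsilon)$-approximation is $d^{\log_2 3+o(1)}/\varepsilon$, with no dependence on the order, the number of columns, or the conditioning. The distributions are explicit functions of the factor SVDs, and the exponent $\log_2 3\approx1.585$ is optimal for every estimator that uses such samples. We also show that the optimal oversampling factor is $\Theta(\log^{N-1}d)$ for fixed $N$, and that mixtures of $m$ product distributions have exponent $1+\Theta(1/m)$.

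## 1 Introduction

Alternating least squares fits a Tucker decomposition by solving a sequence of regression problems. The largest of these is the core update
$$
\min_{\mathbf x}\ \|\mathbf K\mathbf x-\mathbf b\|_2^2+\lambda\|\mathbf x\|_2^2,\qquad \mathbf K=\mathbf A^{(1)}\otimes\cdots\otimes\mathbf A^{(N)},\tag{1}
$$
where $\mathbf A^{(n)}\in\mathbb R^{I_n\times R_n}$ and $\mathbf b$ is the vectorized data tensor. Fahrbach, Ghadiri and Fu (2021) solve (1) from a sample of rows. They derive a formula for the ridge leverage scores of $\mathbf K$, which in general factors only when $\lambda=0$. They therefore use the classical scores as an overestimate, so that each mode can be sampled on its own from a table of size $I_n$.

This choice gives up the main benefit of ridge leverage scores. The sample size scales with $R=R_1\cdots R_N$, while the ridge scores sum to the effective dimension $d$, and $R$ is not bounded by any function of $d$. However, the classical scores are only one product distribution among many. *How well can the best product distribution overestimate the ridge leverage scores of a Kronecker product?* A constant-factor loss in every mode would give a bound that is exponential in $N$. We show that the total loss is at most a fixed power of $d$, and we determine that power.

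### 1.1 Our Contributions

We measure a sampling distribution $p$ by its *cost* $\max_{\mathbf i}\ell^\lambda_{\mathbf i}(\mathbf K)/p(\mathbf i)$, where $\ell^\lambda_{\mathbf i}(\mathbf K)$ is the ridge leverage score of row $\mathbf i$. The exact ridge distribution has cost $d$, and the classical one can have cost of order $R$.

1. Our main result is that every Kronecker product has a product distribution of cost $d^{\log_2 3+o(1)}$ (Theorem 4.3). Given an upper bound on $d$, it can be built in essentially the time needed for the factor SVDs. To our knowledge, no bound depending only on $d$ was known for product sampling.

2. We show that the exponent is optimal, however the samples are used. Solving (1) from samples of a product distribution can require $\Omega(d^{\log_2 3}/\varepsilon)$ of them (Theorems 5.1 and 5.2).

3. For fixed $N$, the optimal worst-case cost is $\Theta_N(d\log^{N-1}d)$. The cost is $d^{1+o(1)}$ whenever $N=o(\log d)$, and this range cannot be enlarged (Theorems 3.4 and 5.1).

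4. For mixtures of $m$ product distributions, the optimal exponent lies between $1+1/(5m)$ and $1+1/m$ (Theorems 4.4 and 5.1).

5. As a consequence, we obtain a sharp entropy inequality. The marginal entropies of any distribution on a Boolean halfspace $\mathcal S$ sum to at most $(\log_2 3+o(1))\ln|\mathcal S|$ (Corollary 4.5).

### 1.2 Related Works

**Tensor Sampling.** Cheng et al. (2016) and Larsen and Kolda (2020) use product distributions for CP decompositions. Malik (2022) shows that their choice can need a number of samples exponential in the order. For Kronecker regression, the product samplers of Diao et al. (2019), Fahrbach, Ghadiri and Fu (2021), and Fahrbach, Fu and Ghadiri (2022) all take $\Omega(R)$ rows.

Our lower bounds do not apply to samplers that correlate the modes freely. Woodruff and Zandieh (2022) and Bharadwaj et al. (2023) give such samplers for Khatri–Rao products, in time at least linear in the number of columns. Malik et al. (2022) treat downward closed sets of columns of a Kronecker product, using a mixture with one component per column.

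**Ridge Leverage Scores.** These scores were introduced by El Alaoui and Mahoney (2015). Our Lemma 3.2 is a standard consequence of the methods of Cohen et al. (2017) and Avron et al. (2017). The proof of Theorem 3.4 splits the regularizer among the factors, an idea that appears in the factored damping of Martens and Grosse (2015).

**Entropy and Counting.** Barvinok and Hartigan (2009) count lattice points with maximum-entropy product distributions. Anari et al. (2018) show that the largest sum of marginal entropies on the bases of a matroid is at most twice the logarithm of their number. Exponential tilting and exchanges of heavy items for light ones are established tools for counting knapsack solutions; see Chen et al. (2026) and the references there. Normalizing the pointwise supremum of a family of distributions is due to Shtarkov (1987).

## 2 Preliminaries

**Notation and Terminology.** Let $[n]=\{1,\dots,n\}$. We index the rows of $\mathbf K$ by $\mathbf i\in\prod_n[I_n]$ and its singular values by *tuples* $\mathbf t\in\prod_n[R_n]$. Entropy $H$ is measured in nats, and $h$ is the binary entropy function. Set $c=\log_2(3/2)$. Implied constants are absolute unless they carry a subscript.

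**Linear Algebra.** Assume $\lambda>0$ and $\mathbf K\neq\mathbf 0$. Let $\mathbf A^{(n)}=\mathbf U^{(n)}\boldsymbol\Sigma^{(n)}\mathbf V^{(n)\top}$ be a compact SVD with nonincreasing singular values. Replacing $\mathbf A^{(n)}$ by $\mathbf A^{(n)}\mathbf V^{(n)}$, we may assume that it has rank $R_n$. Define the *weights* and the *capacity*
$$
w_n(t)=\ln\frac{\sigma_1^2(\mathbf A^{(n)})}{\sigma_t^2(\mathbf A^{(n)})},\qquad w(\mathbf t)=\sum_n w_n(t_n),\qquad\theta=\ln\frac{\|\mathbf K\|_2^2}{\lambda}.
$$
Thus $0=w_n(1)\le w_n(2)\le\cdots$.

**Ridge Leverage Scores.** The scores $\ell^\lambda_{\mathbf i}(\mathbf K)$ are the diagonal entries of $\mathbf K(\mathbf K^\top\mathbf K+\lambda\mathbf I)^{-1}\mathbf K^\top$, and their sum is $d$. By Lemma 4.1 of Fahrbach, Ghadiri and Fu (2021),
$$
\ell^\lambda_{\mathbf i}(\mathbf K)=\sum_{\mathbf t}\frac1{1+e^{w(\mathbf t)-\theta}}\prod_n\big(u^{(n)}_{i_nt_n}\big)^2.\tag{2}
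$$
Let $g(W)=\min\{1,e^{\theta-W}\}$ and $\varphi(\mathbf t)=g(w(\mathbf t))$. The coefficient in (2) lies between $\varphi(\mathbf t)/2$ and $\varphi(\mathbf t)$, so $\|\varphi\|_1\le2d$. The function $\varphi$ equals one on the solutions of a knapsack constraint and decays exponentially on the *tail* $\Omega=\{\mathbf t:w(\mathbf t)>\theta\}$.

## 3 Approximate Ridge Regression by Product Sampling

We first define the quantity that we want to bound.

**Definition 3.1.** The *cost* of a distribution $p$ on the rows of $\mathbf K$ is the least $C$ such that $\ell^\lambda_{\mathbf i}(\mathbf K)\le Cp(\mathbf i)$ for all $\mathbf i$. Let $M_m$ be the least cost of a mixture of at most $m$ product distributions, and let $M=M_1$.

In the language of Fahrbach, Ghadiri and Fu, a distribution of cost $C$ is a $\beta$-overestimate with $\beta=d/C$. The cost controls the sample size when the regularizer is kept exact. The longer proofs for this section are in Appendix A.

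**Lemma 3.2.** *Let $p$ have cost at most $C$. Let $\mathbf S$ have $s$ independent rows $\mathbf e_{\mathbf i}^\top/\sqrt{sp(\mathbf i)}$ with $\mathbf i\sim p$. For a suitable $s=O(C(\log(2+d)+1/\varepsilon))$, the minimizer of $\|\mathbf S(\mathbf K\mathbf x-\mathbf b)\|_2^2+\lambda\|\mathbf x\|_2^2$ is a $(1+\varepsilon)$-approximate solution of (1) with probability at least $9/10$.*

The next lemma removes the singular vectors from the problem.

**Lemma 3.3.** *Suppose that nonnegative vectors $z_n^{(j)}$ satisfy $\varphi(\mathbf t)\le\sum_{j=1}^m\prod_nz_n^{(j)}(t_n)$ for all $\mathbf t$. Then $M_m\le\sum_j\prod_n\|z_n^{(j)}\|_1$.*

*Proof.* Put $\hat z_n^{(j)}(i)=\sum_tz^{(j)}_n(t)(u^{(n)}_{it})^2$. The columns of $\mathbf U^{(n)}$ are unit vectors, so $\|\hat z_n^{(j)}\|_1=\|z_n^{(j)}\|_1$. By (2), $\ell^\lambda_{\mathbf i}(\mathbf K)\le\sum_j\prod_n\hat z_n^{(j)}(i_n)$. Normalize the right-hand side. ∎

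Each way of splitting $\lambda$ into one regularizer per factor gives a product that approximates some entries of $\varphi$. Taking a supremum over all splittings, separately in each mode, gives our first bound.

**Theorem 3.4.** *If $N\ge2$ and $d\ge1$, then*
$$
M\le2d\left(e+\frac{e\ln(2d)}{N-1}\right)^{N-1}.
$$

Hence $M=O_N(d\log^{N-1}d)$ for fixed $N$, and $M=d^{1+o(1)}$ for $N=o(\log d)$. The bound is exponential in $N$, so large orders need a different construction.

## 4 Order-Independent Product Overestimates

Fix $D\ge\max\{2d,D_0\}$, where $D_0$ is a sufficiently large absolute constant. Set
$$
L=\ln D,\quad B=e^{\sqrt{L\ln L}},\quad k=\lceil2L/\ln B\rceil,\quad\Delta=33\ln B,\quad H^*=L+2\Delta+1.
$$
Note that $B=D^{o(1)}$ and $k^k\le L^k\le B^3$. Let $\pi=\bigotimes_n\pi_n$ be the distribution on tuples with $\pi_n(t)\propto e^{-w_n(t)}$.

An *item* is a pair $(n,t)$ with $2\le t\le R_n$. For each $t$, sort the modes with $R_n\ge t$ by increasing $w_n(t)$, and let $r(n,t)$ be the position of mode $n$. The *size* of the item is $v(n,t)=t\,r(n,t)$. Let $T_n$ be the largest $t$ with $v(n,t)\le B$, or $1$ if there is none.

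An item is *rare* if $t>T_n$, so rare items have size greater than $B$. Distinct items have distinct pairs $(t,r)$. Therefore
$$
T_n\le B,\qquad\sum_{n:\,T_n>1}T_n\le\sum_{(t,r):\,tr\le B}t\le B^2.\tag{3}
$$

For $\alpha\ge0$, let $\gamma_{n,\alpha}(t)=e^{-\alpha w_n(t)}/Z_n(\alpha)$ be the tilted distribution on $[T_n]$, extended by zero. For $J\subseteq[N]$, define
$$
H_J(\alpha)=\sum_{n\notin J}H(\gamma_{n,\alpha}),\qquad\widehat H(\alpha)=\min_{|J|\le k}H_J(\alpha).
$$
These functions are continuous and nonincreasing, because $\frac{d}{d\alpha}H(\gamma_{n,\alpha})=-\alpha\operatorname{Var}_{\gamma_{n,\alpha}}(w_n)$. We use a parameter $\alpha_0\in[0,1]$ such that
$$
\widehat H(\alpha_0)\le H^*+1,\qquad\text{and}\qquad\widehat H(\alpha_0)\ge H^*\ \text{ if }\alpha_0>0.\tag{4}
$$

Our first lemma says that the tilts, after a small correction, cover $\varphi$ almost without loss if each tuple may choose its own tilt. All proofs for this section are in Appendix B.

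**Lemma 4.1.** *Suppose $\pi(\Omega)<1/4$. Then $\widehat H(1)\le H^*$, so some $\alpha_0$ satisfies (4). Moreover, there are explicit nonnegative vectors $y_n$ with $\sum_n\|y_n\|_1\le5k+7$ that have the following property. For any such $\alpha_0$ and every tuple $\mathbf t$, some $\alpha\ge\alpha_0$ satisfies*
$$
\varphi(\mathbf t)\le DB^{O(1)}\prod_n\big(\gamma_{n,\alpha}(t_n)+y_n(t_n)\big).
$$

To obtain a single product distribution, we dominate all of these tilts at once in each mode. The next inequality bounds the price of doing so, and it is the source of the exponent $\log_23=1+c$.

**Lemma 4.2.** *Every probability vector with $p_1\ge p_2\ge\cdots\ge p_T>0$ satisfies*
$$
\sum_{t=1}^T\frac{p_t}{p_1+\cdots+p_t}\le e^{cH(p)}.
$$
*Equality holds for $p=(1/2,1/2)$.*

### 4.1 Approximate Core Tensor Update

We can now state the construction.

> **Algorithm 1.** Product overestimate for Kronecker ridge leverage scores.
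>
> **Input:** factors $\mathbf A^{(n)}$, regularization $\lambda$, bound $D\ge\max\{2d,D_0\}$, failure probability $\delta$.
>
> 1. Compute the factor SVDs, the weights, and $\theta$.
> 2. Draw $O(\log(2/\delta))$ tuples from $\pi$. If at least a $3/16$ fraction lie in $\Omega$, set $z_n=\pi_n$ and go to Line 6.
> 3. Compute the sizes $v(n,t)$, the cutoffs $T_n$, and the vectors $y_n$ of Equation (9).
> 4. Find $\alpha_0$ satisfying (4) by bisection.
> 5. Set $z_n=\bar\gamma_n+y_n$, where $\bar\gamma_n(t)=\sigma_t^{2\alpha_0}(\mathbf A^{(n)})\big/\sum_{u\le t}\sigma_u^{2\alpha_0}(\mathbf A^{(n)})$ for $t\le T_n$, and $\bar\gamma_n(t)=0$ otherwise.
> 6. Return $p=\bigotimes_np_n$, where $p_n(i)\propto\sum_tz_n(t)(u^{(n)}_{it})^2$.

**Theorem 4.3.** *With probability at least $1-\delta$, Algorithm 1 returns a product distribution of cost at most $D^{\log_23}B^{O(1)}$. In particular, for every Kronecker product with $d\ge3$,*
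$$
M\le d^{\log_23}\exp\Big(O\big(\sqrt{\log d\,\log\log d}\big)\Big).
$$
*Let $w_{\max}=\max_{n,t}w_n(t)$. After the SVDs, the algorithm takes*
$$
O\Big(\sum_nI_nR_n+\big(\log(2/\delta)+\log^2(2+N+w_{\max})\big)\sum_nR_n\Big)
$$
*real operations, counting exponentials and logarithms as one operation each.*

Given $d$ up to a constant factor, Lemma 3.2 now solves (1) from $s=d^{\log_23+o(1)}/\varepsilon$ entries of the data tensor. The solution is
$$
(\mathbf S\mathbf K)^\top(\mathbf S\mathbf K\mathbf K^\top\mathbf S^\top+\lambda\mathbf I)^{-1}\mathbf S\mathbf b,
$$
which is a core given as a sum of $s$ rank-one tensors. Inner products between rows of $\mathbf K$ factor over the modes, so this representation takes $O(s^2\sum_nR_n+s^3)$ time to compute. Neither bound involves $R$.

### 4.2 Mixtures and Halfspaces

With several components, each one needs to cover only part of the range of tilts.

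**Theorem 4.4.** *For all $m\ge1$ and $d\ge3$, we have $M_m\le d^{1+1/m}\exp\big(O(\sqrt{\log d\,\log\log d})\big)$.*

Applying Theorem 4.3 to diagonal $2\times2$ factors gives a purely combinatorial statement.

**Corollary 4.5.** *Let $\mathcal S$ be the set of points of $\{0,1\}^N$ in a closed halfspace. Then*
$$
\max_{\mathbf x\in\operatorname{conv}\mathcal S}\ \sum_nh(x_n)\le(\log_23+o(1))\ln|\mathcal S|,
$$
*where the $o(1)$ term tends to zero as $|\mathcal S|\to\infty$, uniformly in $N$ and the halfspace. The constant $\log_23$ is optimal.*

Downward closure alone gives no such bound. Consider the union of $2^\nu$ cubes of dimension $\nu$ on disjoint sets of coordinates. It has at most $4^\nu$ points, but the average of its top corners has $\sum_nh(x_n)\ge\nu^2\ln2$.

## 5 Lower Bounds

One family of diagonal matrices gives all of our lower bounds. Fix integers $\nu,\kappa\ge1$, and let $N=\nu+1$ and $V=2^{\kappa\nu}$. For a large $\Gamma>0$, put $\omega_0=0$, $\omega_{j+1}=\nu\omega_j+\Gamma$, and $\theta=\nu\omega_\kappa$.

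- Each of the first $\nu$ modes has index set $[2^\kappa]$. It is split into $P_0=\{1\}$ and $P_j=[2^j]\setminus[2^{j-1}]$ for $j\in[\kappa]$. Indices in $P_j$ have weight $\omega_j$.
- The last mode is split into blocks $Q_\kappa,\dots,Q_0$ with $|Q_j|=V/2^{j\nu}$. Indices in $Q_j$ have weight $\theta-\nu\omega_j$.

Let $\mathbf A^{(n)}=\operatorname{diag}(e^{-w_n(t)/2})$ and $\lambda=e^{-\theta}$. Each box $\mathcal C_j=[2^j]^\nu\times Q_j$ has $V$ rows. Rows in a box have score at least $1/2$, and some have score exactly $1/2$. All other rows have score at most $e^{-\Gamma}$. For sufficiently large $\Gamma$, it follows that
$$
(\kappa+1)V/2\le d\le(\kappa+1)V.\tag{5}
$$

For a distribution $p$, let $p_{\min}$ be its smallest value on the boxes. Its cost is then at least $1/(2p_{\min})$. The proofs for this section are in Appendix C.

**Theorem 5.1.** *These instances have the following properties.*

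*(a) If $\kappa=1$ and $p$ is a product distribution, then $1/p_{\min}\ge3^\nu\ge d^{\log_23}/3$.*

*(b) For any $\kappa$, if $p$ is a product distribution, then*
$$
\frac1{p_{\min}}\ge d\Big(\frac{\kappa+1}2\Big)^{N-1}\ge d\Big(\frac{\log_2d}{2N}\Big)^{N-1}.
$$

*(c) If $\kappa=m$ and $p$ is a mixture of $m$ product distributions, then $1/p_{\min}=\Omega_m(d^{1+1/(5m)})$.*

Part (b) matches Theorem 3.4 for fixed $N$. For fixed $\kappa\ge2$, it gives a polynomial loss at order $N\sim(\log_2d)/\kappa$. The next theorem shows that these bounds also apply to the regression problem itself.

**Theorem 5.2.** *Let $0<\varepsilon\le1/2$. Suppose an algorithm chooses $p$ as a function of $(\mathbf K,\lambda,\varepsilon)$ and sees $\mathbf b$ only at $s$ independent samples from $p$. Suppose that, for every input, it returns a $(1+\varepsilon)$-approximate solution of (1) with probability at least $2/3$. Then there are inputs with arbitrarily large $d$ on which:*

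- *$s=\Omega(d^{\log_23}/\varepsilon)$, if $p$ is always a product distribution;*
- *$s=\Omega_N(d\log^{N-1}(d)/\varepsilon)$, if $p$ is always a product distribution and the order $N\ge2$ is prescribed;*
- *$s=\Omega_m(d^{1+1/(5m)}/\varepsilon)$, if $p$ is always a mixture of $m$ product distributions.*

## 6 Conclusion

Independent sampling of the modes is compatible with a sample size that depends only on the effective dimension and the accuracy. The optimal exponent is $\log_23$, and for fixed order the loss is a power of $\log d$ that we determine exactly. The constants in Theorem 4.3 are large, so Theorem 3.4 is the relevant bound for the orders common in applications. We have not determined whether the subpolynomial factor in Theorem 4.3 can be replaced by a constant, or the exact exponent for mixtures of $m\ge2$ products.

## References

- N. Anari, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids. arXiv:1807.00929, 2018.
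- H. Avron, K. L. Clarkson, and D. P. Woodruff. Sharper bounds for regularized data fitting. *APPROX/RANDOM*, 2017.
- A. Barvinok and J. Hartigan. Maximum entropy Gaussian approximation for the number of integer points and volumes of polytopes. arXiv:0903.5223, 2009.
- V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri–Rao products with applications to tensor decomposition. *NeurIPS*, 2023.
- L. Chen, B. Ma, Y. Mao, and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.
- D. Cheng, R. Peng, I. Perros, and Y. Liu. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NeurIPS*, 2016.
- M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.
- H. Diao, R. Jayaram, Z. Song, W. Sun, and D. P. Woodruff. Optimal sketching for Kronecker product regression and low rank approximation. *NeurIPS*, 2019.
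- A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.
- M. Fahrbach, G. Fu, and M. Ghadiri. Subquadratic Kronecker regression with applications to tensor decomposition. arXiv:2209.04876, 2022.
- M. Fahrbach, M. Ghadiri, and T. Fu. Fast low-rank tensor decomposition by ridge leverage score sampling. arXiv:2107.10654, 2021.
- B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. arXiv:2006.16438, 2020.
- O. A. Malik. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.
- O. A. Malik, Y. Xu, N. Cheng, S. Becker, A. Doostan, and A. Narayan. Fast algorithms for monotone lower subsets of Kronecker least squares problems. arXiv:2209.05662, 2022.
- J. Martens and R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*, 2015.
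- I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics* 82, 2010.
- Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission* 23, 1987.
- J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8, 2015.
- D. P. Woodruff and A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.

## A Missing Analysis from Section 3

We use the intrinsic matrix Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $\mathbf X_j$ be independent centered symmetric matrices with $\|\mathbf X_j\|_2\le a$ and $\sum_j\mathbb E\mathbf X_j^2\preceq\mathbf W$. Then, for $x\ge\|\mathbf W\|_2^{1/2}+a/3$,
$$
\Pr\Big(\big\|\textstyle\sum_j\mathbf X_j\big\|_2\ge x\Big)\le\dfrac{8\operatorname{tr}\mathbf W}{\|\mathbf W\|_2}\exp\Big(\dfrac{-x^2/2}{\|\mathbf W\|_2+ax/3}\Big).
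$$

**Proof of Lemma 3.2.** Let $\mathbf G=\mathbf K^\top\mathbf K+\lambda\mathbf I$, $\mathbf Q=\mathbf K\mathbf G^{-1/2}$, and $\mathbf E=\mathbf Q^\top(\mathbf S^\top\mathbf S-\mathbf I)\mathbf Q$. The squared row norms of $\mathbf Q$ are the ridge scores, and $\|\mathbf Q\|_2^2\le\min\{1,d\}\le C$.

The inequality above applies to $\mathbf E$ with $a=C/s$ and $\mathbf W=(C/s)(\mathbf Q^\top\mathbf Q+\mathbf e_1\mathbf e_1^\top)$. Here $C/s\le\|\mathbf W\|_2\le2C/s$ and $\operatorname{tr}\mathbf W=(d+1)C/s$. Thus $O(C\log(2+d))$ samples give $\|\mathbf E\|_2\le1/2$ with probability at least $19/20$.

Let $\mathbf x^*$ and $\tilde{\mathbf x}$ be the exact and sketched solutions, and let $\mathbf r=\mathbf b-\mathbf K\mathbf x^*$. Since $\mathbf K^\top\mathbf r=\lambda\mathbf x^*$, the sketched normal equations give
$$
(\mathbf I+\mathbf E)\mathbf G^{1/2}(\tilde{\mathbf x}-\mathbf x^*)=\mathbf Q^\top(\mathbf S^\top\mathbf S-\mathbf I)\mathbf r.
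$$
The right-hand side is an average of $s$ independent centered vectors. Its expected squared norm is at most $s^{-1}\sum_{\mathbf i}\ell_{\mathbf i}^\lambda r_{\mathbf i}^2/p(\mathbf i)\le C\|\mathbf r\|_2^2/s$. For $s\ge80C/\varepsilon$, Markov's inequality bounds the squared norm by $\varepsilon\|\mathbf r\|_2^2/4$ with probability at least $19/20$.

On both events, the excess loss $\|\mathbf G^{1/2}(\tilde{\mathbf x}-\mathbf x^*)\|_2^2$ is at most $\varepsilon\|\mathbf r\|_2^2$, which is at most $\varepsilon$ times the optimal loss. ∎

**Proof of Theorem 3.4.** Put $D=2d$ and $\eta=(N-1)/\ln D$. If $\theta\le0$, then $\varphi$ is itself a product and $M\le D$. Assume $\theta>0$.

In the last mode take the marginal $z_N(u)=\sum_{\mathbf t:t_N=u}\varphi(\mathbf t)$, which has mass at most $D$. For $n<N$ and $x\ge0$, define
$$
f_n(x,u)=\min\{1,e^{x-w_n(u)}\},\qquad d_n(x)=\sum_uf_n(x,u)\ge1,\qquad z_n(u)=\sup_{x\ge0}\frac{f_n(x,u)}{d_n(x)^{1+\eta}}.
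$$
Both $f_n$ and $d_n$ are nondecreasing in $x$. Hence
$$
z_n(u)\le\frac{f_n(0,u)}{d_n(0)^{1+\eta}}+\int_0^\infty\frac{\partial_xf_n(x,u)}{d_n(x)^{1+\eta}}\,dx.
$$
Summing over $u$ gives $\|z_n\|_1\le1+1/\eta$.

We claim that $\varphi(\mathbf t)\le D^\eta\prod_{n\le N}z_n(t_n)$ for all $\mathbf t$. Let $\theta'=\theta-w_N(t_N)$.

Suppose $\theta'>0$. Choose $x_1,\dots,x_{N-1}\ge0$ with sum $\theta'$ such that either $x_n\ge w_n(t_n)$ for all $n<N$, or $x_n\le w_n(t_n)$ for all $n<N$. Then
$$
\prod_{n<N}f_n(x_n,u_n)\le\varphi(u_1,\dots,u_{N-1},t_N)
$$
for all $u_1,\dots,u_{N-1}$, with equality at $u_n=t_n$. Summing gives $\prod_{n<N}d_n(x_n)\le z_N(t_N)\le D$. The claim follows from the equality case and the definition of $z_n$.

Suppose $\theta'\le0$. Then $\varphi(\mathbf t)=z_N(t_N)\prod_{n<N}f_n(0,t_n)/d_n(0)$. Since $\theta>0$, we have $\prod_{n<N}d_n(0)\le z_N(1)\le D$, and the claim follows again.

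Lemma 3.3 now gives $M\le D^{1+\eta}(1+1/\eta)^{N-1}$, which is the stated bound. ∎

## B Missing Analysis from Section 4

For $J\subseteq[N]$, let $F_J(W)$ be the number of tuples of weight at most $W$ that equal $1$ on $J$. Write $F=F_\emptyset$. Since $\|\varphi\|_1\le D$,
$$
g(W)F(W)\le D\quad\text{for all }W.\tag{6}
$$
In particular, $F(W)>D$ implies $W>\theta$.

Also, $\varphi(\mathbf t)\le e^{\theta-w(\mathbf t)}$, with equality on $\Omega$, and the right-hand side is proportional to $\pi(\mathbf t)$. Hence
$$
\varphi(\mathbf t)\,\pi(E)\le D\,\pi(\mathbf t)\quad\text{for all }\mathbf t\text{ and all }E\subseteq\Omega.\tag{7}
$$

### B.1 Tools for Counting Tuples

Let $\mu_J(\alpha)=\sum_{n\notin J}\mathbb E_{\gamma_{n,\alpha}}w_n$. The first tool turns entropy into a count of light tuples. It uses the Berry–Esseen theorem in the following form (Shevtsova, 2010). If $\xi_n$ are independent centered variables with total variance $\sigma^2>0$, then the distribution function of $\sum_n\xi_n/\sigma$ is within $\sum_n\mathbb E|\xi_n|^3/\sigma^3$ of the standard normal distribution function $\Phi$.

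**Lemma B.1.** *Let $\alpha>0$, and let $X\sim\gamma=\bigotimes_{n\notin J}\gamma_{n,\alpha}$. Then $\gamma(X)\le e^{\Delta-H_J(\alpha)}$ with probability at least $1/2$, and*
$$
F_J\big(\mu_J(\alpha)+\Delta/\alpha\big)\ge e^{H_J(\alpha)-2\Delta}.
$$

*Proof.* Let $\xi_n=-\ln\gamma_{n,\alpha}(X_n)-H(\gamma_{n,\alpha})$. The sum of these variables is
$$
\xi=-\ln\gamma(X)-H_J(\alpha)=\alpha\Big(\sum_{n\notin J}w_n(X_n)-\mu_J(\alpha)\Big).\tag{8}
$$
Modes with $T_n=1$ contribute nothing. Since $x\ln^2x\le1$ on $(0,1]$, Equation (3) gives $\sigma^2=\operatorname{Var}\xi\le B^2$.

Put $a=3\ln B$, so that $\Delta=11a$. We have $0\le H(\gamma_{n,\alpha})\le\ln B$. Thus $|\xi_n|>a$ implies $a<\xi_n\le-\ln\gamma_{n,\alpha}(X_n)$. As $x^3e^{-x}$ decreases for $x\ge3$, Equation (3) gives
$$
\sum_n\mathbb E|\xi_n|^3\le a\sigma^2+B^2a^3e^{-a}\le a\sigma^2+1.
$$

If $\sigma\le\Delta/2$, Chebyshev's inequality gives $\Pr(|\xi|\le\Delta)\ge3/4$. Otherwise the Berry–Esseen error is at most $2a/\sigma$, while concavity of $\Phi$ on $[0,2]$ gives
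$$
\Phi(\Delta/\sigma)-1/2\ge0.23\,\Delta/\sigma\ge2.5\,a/\sigma.
$$
In both cases $\Pr(\xi\ge-\Delta)\ge1/2$, which is the first claim, and $\Pr(|\xi|\le\Delta)\ge1/B$.

By (8), an outcome with $|\xi|\le\Delta$ has probability at most $e^{\Delta-H_J(\alpha)}$ and weight at most $\mu_J(\alpha)+\Delta/\alpha$. There are therefore at least $e^{H_J(\alpha)-\Delta}/B\ge e^{H_J(\alpha)-2\Delta}$ such outcomes. ∎

The second tool shows that an item of large size has many substitutes.

**Lemma B.2.** *Let $|J|\le k$, and let $(n,t_n)$ be an item for each $n\in J$. If $F_J(W)\ge f$ and $0<f\le eD$, then*
$$
F\Big(W+\sum_{n\in J}w_n(t_n)\Big)\ge f\prod_{n\in J}\frac{v(n,t_n)}{8L}.
$$

*Proof.* Call a coordinate *active* if it differs from $1$. Among the tuples counted by $F_J(W)$, keep $\lceil f\rceil$ with the smallest coordinate sums. This family is downward closed, so each member has at most $\log_2\lceil f\rceil$ active coordinates.

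We remove the modes of $J$ one at a time and update the family. Every member will equal $1$ on the current $J$, and its number of active coordinates plus the current $|J|$ will be at most $2L$. This holds initially because $\log_2\lceil eD\rceil+k\le2L$.

To remove $n$, write $t=t_n$ and $r=r(n,t)$.

- If $r\le4L$, set coordinate $n$ to any value in $[t]$. This multiplies the size of the family by $t\ge v(n,t)/(4L)$.
- If $r>4L$, consider the $r$ modes $n'$ with $r(n',t)\le r$. For each member, at least $r-2L\ge r/2$ of them are inactive and outside $J$. Set one of these coordinates to any value in $\{2,\dots,t\}$. There are at least $rt/4$ choices. Each new tuple arises in at most $2L$ ways, since the changed coordinate is active and determines the old tuple. The size is multiplied by at least $v(n,t)/(8L)$.

In both cases the weight increases by at most $w_n(t)$, and the two invariants are preserved. ∎

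The third tool covers those parts of the tail that are defined by a count.

**Lemma B.3.** *Suppose $\pi(\Omega)<1/4$. Let $j\ge1$ and $E_n\subseteq[R_n]$. Let $E$ be the set of tuples with $t_n\in E_n$ for at least $j$ modes, and suppose $E\subseteq\Omega$. Then there are multipliers $\rho_n\ge1$ with $\sum_n\rho_n\pi_n(E_n)\le5j$ such that*
$$
\varphi(\mathbf t)\le D(4j)^{2j}\,\pi(\mathbf t)\prod_{n:\,t_n\in E_n}\rho_n\qquad\text{for all }\mathbf t\in E.
$$

*Proof.* Order the modes so that $q_n=\pi_n(E_n)$ is nonincreasing, and put $\tau_i=\sum_{n\ge i}q_n$. Under $\pi$, the number of modes with $t_n\in E_n$ has mean $\tau_1$ and variance at most $\tau_1$. If $\tau_1\ge4j$, Chebyshev's inequality would give $\pi(E)\ge5/9$. Hence $\tau_1<4j$.

If $\tau_j=0$, then $E$ is empty and we take $\rho_n=1$. Otherwise set
$$
\rho_n=1/\min\{1,\tau_{\min\{n,j\}}\}.
$$
Each $n<j$ has $\rho_nq_n\le1$. The remaining terms sum to $\max\{1,\tau_j\}\le4j$. This proves the bound on $\sum_n\rho_nq_n$.

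The elementary symmetric polynomial satisfies $j!\,e_j(q)\ge\tau_1\cdots\tau_j$, because removing any $i-1$ of the $q_n$ leaves a sum of at least $\tau_i$. Now retain each event $t_n\in E_n$ independently with probability $1/(8j)$. The probability that exactly $j$ events occur and are retained is at most $\pi(E)$. Since $\prod_n(1-q_n/(8j))\ge1/2$, we obtain
$$
\pi(E)\ge\frac{e_j(q)}{2(8j)^j}\ge\frac{\tau_1\cdots\tau_j}{(4j)^{2j}}\ge\frac1{(4j)^{2j}\rho_1\cdots\rho_j}.
$$
The $\rho_n$ are nondecreasing and at least one. Thus $\rho_1\cdots\rho_j\le\prod_{n:t_n\in E_n}\rho_n$ for $\mathbf t\in E$, and (7) finishes the proof. ∎

### B.2 Covering by Tilted Distributions

**Proof of Lemma 4.1.** Since $\pi(\Omega)<1$, we have $\theta\ge0$.

**The entropy at $\alpha=1$.** The distribution $\gamma_{n,1}$ is $\pi_n$ conditioned on $[T_n]$, so it is stochastically smaller than $\pi_n$. Hence $\bigotimes_n\gamma_{n,1}$ gives the event $w(\mathbf t)\le\theta$ probability greater than $3/4$. Intersecting this with the event of Lemma B.1 gives
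$$
D\ge F(\theta)\ge e^{H_\emptyset(1)-\Delta}/4.
$$
Therefore $H_J(1)\le H^*$ for every $J$.

**The correction vectors.** We apply Lemma B.3 twice.

First let $E_n$ consist of the rare indices of mode $n$, with $j=k$. If $\mathbf t$ has at least $k$ rare coordinates, apply Lemma B.2 to $k$ of them with $W=0$ and $f=1$. This gives $F(w(\mathbf t))\ge(B/(8L))^k>D$. Thus $E\subseteq\Omega$. Let $y_n'$ equal $\rho_n\pi_n$ on $E_n$ and zero elsewhere.

Next let $E_n$ consist of the indices of items of size greater than $2D$, with $j=1$. Counting tuples with one active coordinate shows that such an item has $F(w_n(t))\ge(t-1)r(n,t)>D$. Again $E\subseteq\Omega$. Define $y_n''$ in the same way from the new multipliers.

Finally, let $y_n'''(t)=1/(L^2v(n,t))$ for items of size at most $2D$, and let it be zero elsewhere. Distinct items have distinct pairs $(t,r)$, so these vectors have total mass at most $(1+\ln(2D))^2/L^2\le2$. The vectors
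$$
y_n=y_n'+y_n''+y_n'''\tag{9}
$$
therefore have total mass at most $5k+7$.

**Tuples covered by Lemma B.3.** We have $\pi_n\le\gamma_{n,1}$ on $[T_n]$ and $\pi_n\le y_n'$ elsewhere. Suppose $\mathbf t$ has at least $k$ rare coordinates, or contains an item of size greater than $2D$. Then Lemma B.3 gives the required inequality with $\alpha=1$, since $(4k)^{2k}=B^{O(1)}$.

**The remaining tuples.** Fix any other $\mathbf t$, and let $J$ be its set of rare coordinates. Then $|J|<k$. Put
$$
W=\sum_{n\notin J}w_n(t_n),\qquad W'=\sum_{n\in J}w_n(t_n),\qquad\psi(\alpha)=\alpha\big(W-\mu_J(\alpha)\big).
$$
We will find $\alpha\ge\alpha_0$ and $W_1$ such that
$$
H_J(\alpha)\le H^*,\qquad F_J(W_1)\ge e^{H_J(\alpha)-2\Delta},\qquad\varphi(\mathbf t)\le g(W_1+W')\,e^{\Delta-\psi(\alpha)}.\tag{10}
$$

Let $\alpha_1$ be the least $\alpha\ge\alpha_0$ with $H_J(\alpha)\le H^*$. The first step shows that $\alpha_1\le1$. If $\alpha_1>0$, then $H_J(\alpha_1)=H^*$. This follows from continuity when $\alpha_1>\alpha_0$, and from (4) when $\alpha_1=\alpha_0$.

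*Case 1: $W=0$.* As $\alpha\to\infty$, each tilt converges to the uniform distribution on its indices of weight zero. Hence $\lim_{\alpha\to\infty}H_J(\alpha)\le\ln F_J(0)\le L$. Since $\psi\le0$, the choice $W_1=0$ and any sufficiently large $\alpha$ satisfy (10).

*Case 2: $W>0$ and $\psi(\alpha_1)\le\Delta$.* As $\alpha\to\infty$, we have $\mu_J(\alpha)\to0$ and so $\psi(\alpha)\to\infty$. Choose $\alpha\ge\alpha_1$ with $\psi(\alpha)=\Delta$. Then $\alpha>0$ and $W=\mu_J(\alpha)+\Delta/\alpha$. Lemma B.1 gives (10) with $W_1=W$.

*Case 3: $\psi(\alpha_1)>\Delta$.* Take $\alpha=\alpha_1$. Then $0<\alpha\le1$ and $H_J(\alpha)=H^*$. Let $W_1=\mu_J(\alpha)+\Delta/\alpha<W$. Lemma B.1 gives $F_J(W_1)\ge e^{H^*-2\Delta}=eD$, so $W_1>\theta$ by (6). Therefore
$$
\varphi(\mathbf t)=g(W_1+W')e^{-(W-W_1)}\le g(W_1+W')e^{-\alpha(W-W_1)}=g(W_1+W')e^{\Delta-\psi(\alpha)}.
$$

This proves (10) in all cases. Now apply Lemma B.2 with $f=e^{H_J(\alpha)-2\Delta}\le eD$, and then use (6):
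$$
g(W_1+W')\le De^{2\Delta-H_J(\alpha)}\prod_{n\in J}\frac{8L}{v(n,t_n)}.
$$
By (8), $e^{-H_J(\alpha)-\psi(\alpha)}=\prod_{n\notin J}\gamma_{n,\alpha}(t_n)$. Substituting into (10) gives
$$
\varphi(\mathbf t)\le De^{3\Delta}(8L^3)^k\prod_{n\notin J}\gamma_{n,\alpha}(t_n)\prod_{n\in J}y_n'''(t_n).
$$
Since $e^{3\Delta}(8L^3)^k=B^{O(1)}$, the lemma follows. ∎

### B.3 From Tilts to Product Distributions

**Proof of Lemma 4.2.** Let $q_t=p_t/(p_1+\cdots+p_t)\le1/t$ and $G_t=q_1+\cdots+q_t$. Let $\mathcal H_t$ be the entropy of $p$ conditioned on $[t]$, so that $\mathcal H_t=h(q_t)+(1-q_t)\mathcal H_{t-1}$. We prove $\ln G_t\le c\mathcal H_t$ by induction. Both sides vanish at $t=1$.

For $t\ge2$, put $G=G_{t-1}$. The induction hypothesis gives $1\le G\le(t-1)^c$. It suffices to prove that
$$
f(q)=c\,h(q)+(1-q)\ln G-\ln(G+q)\ge0\qquad\text{for }0\le q\le1/t.
$$
We have $f(0)=0$ and $f''\le1-4c<0$, so we only need to check $q=1/t$.

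For $t=2$ we have $G=1$ and $f(1/2)=c\ln2-\ln(3/2)=0$. This is also the equality case.

For $t\ge3$, use $\ln(1+q/G)\le q/G$ and the fact that $1/G+\ln G$ increases on $[1,\infty)$:
$$
tf(1/t)\ge c\ln(t-1)+ct\ln\frac t{t-1}-\frac1G-\ln G\ge ct\ln\frac t{t-1}-(t-1)^{-c}.
$$
At $t=3$ the last expression exceeds $0.71-2/3>0$. For $t\ge4$ it is at least $c-3^{-c}>0.58-0.53>0$. ∎

**Proof of Theorem 4.3.** By Hoeffding's inequality, with probability at least $1-\delta$ the fraction on Line 2 differs from $\pi(\Omega)$ by less than $1/16$. Assume this event.

If the algorithm sets $z_n=\pi_n$, then $\pi(\Omega)\ge1/8$. Equation (7) and Lemma 3.3 bound the cost by $8D$.

Otherwise $\pi(\Omega)<1/4$. For $\alpha\ge\alpha_0$ and $t\le T_n$,
$$
\gamma_{n,\alpha}(t)\le\Big(\sum_{u\le t}e^{\alpha(w_n(t)-w_n(u))}\Big)^{-1}\le\Big(\sum_{u\le t}e^{\alpha_0(w_n(t)-w_n(u))}\Big)^{-1}=\bar\gamma_n(t).
$$
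Lemma 4.1 therefore gives $\varphi(\mathbf t)\le DB^{O(1)}\prod_nz_n(t_n)$ for every tuple.

Let $J_0$ attain the minimum in $\widehat H(\alpha_0)$. For $n\in J_0$, the bound $\bar\gamma_n(t)\le1/t$ gives $\|\bar\gamma_n\|_1\le1+\ln B\le L$. For $n\notin J_0$, Lemma 4.2 gives $\|\bar\gamma_n\|_1\le e^{cH(\gamma_{n,\alpha_0})}$. Every $\|\bar\gamma_n\|_1$ is at least one, so
$$
\prod_n\|z_n\|_1\le e^{\sum_n\|y_n\|_1}\prod_n\|\bar\gamma_n\|_1\le e^{5k+7}L^ke^{c(H^*+1)}=D^cB^{O(1)}.
$$
By the construction in Lemma 3.3, the returned distribution has cost at most $D^{1+c}B^{O(1)}$. Taking $D=\max\{2d,D_0\}$ gives the bound on $M$.

For the running time, Line 3 consists of sorting and partial sums. On $[0,1]$, the function $\widehat H$ has Lipschitz constant at most $Nw_{\max}^2$. If $\widehat H(0)\le H^*$, take $\alpha_0=0$. Otherwise bisect for the level $H^*$. After $O(\log(2+N+w_{\max}))$ steps, the left endpoint satisfies (4). Each step evaluates and sorts $N$ entropies. Lines 5 and 6 take $O(\sum_nI_nR_n)$ operations. ∎

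**Proof of Theorem 4.4.** Let $D=\max\{2d,D_0\}$. By (7) we may assume $\pi(\Omega)<1/4$. We may also assume $m\le\lceil L\rceil$, since $M_m$ is nonincreasing in $m$ and $D^{1/L}=e$.

With $J_0$ as above, let $Z(\alpha)=\prod_{n\notin J_0}Z_n(\alpha)$. This function is continuous and nonincreasing. Since $H_{J_0}(\alpha)=\ln Z(\alpha)+\alpha\mu_{J_0}(\alpha)$, we have $1\le Z(\infty)\le Z(\alpha_0)\le e^{H^*+1}$. Split $[\alpha_0,\infty]$ into at most $m$ intervals $[a,b]$, each with $Z(a)/Z(b)\le e^{(H^*+1)/m}$.

On one such interval, bound $\gamma_{n,\alpha}$ by $\bar\gamma_n$ for $n\in J_0$. For $n\notin J_0$, bound it on $[T_n]$ by $e^{-aw_n(t)}/Z_n(b)$, a vector of mass $Z_n(a)/Z_n(b)\ge1$. After adding $y_n$ in each mode, the product of the masses is at most
$$
e^{5k+7}L^ke^{(H^*+1)/m}=D^{1/m}B^{O(1)}.
$$
By Lemma 4.1, $\varphi$ is at most $DB^{O(1)}$ times the sum of these products over the intervals. Lemma 3.3 completes the proof. ∎

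**Proof of Corollary 4.5.** After reflecting coordinates, write $\mathcal S=\{\mathbf x:\sum_na_nx_n\le a_0\}$ with all $a_n\ge0$. Take $\mathbf A^{(n)}=\operatorname{diag}(1,e^{-\Gamma a_n/2})$ and $\lambda=e^{-\Gamma a_0}$. The ridge scores are at least $1/2$ on $\mathcal S$, and $|\mathcal S|/2\le d\le|\mathcal S|+1$ for large $\Gamma$.

Theorem 4.3 gives a product distribution with $p\ge|\mathcal S|^{-\log_23-o(1)}$ on $\mathcal S$. If $X\in\mathcal S$ is random with mean $\mathbf x$, then Gibbs' inequality in each coordinate gives $\sum_nh(x_n)\le\mathbb E[-\ln p(X)]$. This proves the upper bound.

For sharpness, take $\nu$ coordinates of weight $1$, another $2^\nu$ coordinates of weight $\nu$, and capacity $\nu$. Then $|\mathcal S|=2^{\nu+1}$. With probability $1/3$, select all the light coordinates. Otherwise select one heavy coordinate uniformly. The marginal entropies sum to at least $\nu h(1/3)+\frac23\nu\ln2=\nu\ln3$. ∎

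## C Missing Analysis from Section 5

**Proof of Theorem 5.1.** (a) Let $a_n=p_n(1)$ for $n\le\nu$. The row in $\{2\}^\nu\times Q_1$ gives $p_{\min}\le\prod_n(1-a_n)$. The $2^\nu$ rows in $\{1\}^\nu\times Q_0$ give $p_{\min}\le2^{-\nu}\prod_na_n$. Since $a^2(1-a)\le4/27$ on $[0,1]$,
$$
p_{\min}^3\le4^{-\nu}\prod_na_n^2(1-a_n)\le27^{-\nu}.
$$
By (5), $d^{\log_23}\le3^{\nu+1}$.

(b) In each mode, the product of the probabilities of the $\kappa+1$ blocks is at most $(\kappa+1)^{-(\kappa+1)}$, by the AM–GM inequality. Hence some $j$ has $p(P_j^\nu\times Q_j)\le(\kappa+1)^{-N}$. This set lies in $\mathcal C_j$ and has at least $V/2^\nu$ rows. Thus $1/p_{\min}\ge V(\kappa+1)^N/2^\nu$. Both stated inequalities follow from (5), which also gives $\log_2d\le\kappa N$.

(c) Every row in a box has probability at least $p_{\min}$ under some component. For each box, one component therefore has this property on at least $V/m$ rows. There are $m+1$ boxes, so a single component $q=\bigotimes_nq_n$ serves two boxes $\mathcal C_i$ and $\mathcal C_j$ with $i<j$.

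Choose angles in $[0,\pi/2]$ with $\cos^2a_n=q_n([2^i])$ and $\cos^2b=2^{i-j}$. Apply Cauchy–Schwarz on $[2^i]$, on $[2^j]\setminus[2^i]$, and on the blocks of the last mode:
$$
\sum_{\mathbf t\in\mathcal C_i}\sqrt{q(\mathbf t)}\le\sqrt V\prod_{n\le\nu}\cos a_n,\qquad\sum_{\mathbf t\in\mathcal C_j}\sqrt{q(\mathbf t)}\le\sqrt V\prod_{n\le\nu}\cos(b-a_n).
$$
Both sums are at least $(V/m)\sqrt{p_{\min}}$. Moreover,
$$
\cos a\,\cos(b-a)\le\frac{1+\cos b}2\le\frac{1+2^{-1/2}}2<2^{-1/5}.
$$
Multiplying the two estimates gives $1/p_{\min}\ge V2^{\nu/5}/m^2=V^{1+1/(5m)}/m^2$. Now apply (5). ∎

**Proof of Theorem 5.2.** Take the corresponding instance from Theorem 5.1, and let $\rho=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Replace each row of the last factor by $\rho$ copies scaled by $\rho^{-1/2}$. This preserves $\mathbf K^\top\mathbf K$ and hence $d$. Each copy of a row in a box has ridge score at least $1/(2\rho)\ge\varepsilon$.

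Merging the copies maps the algorithm's distribution $p$ to a distribution $p'$ of the same type on the original rows. Some copy $\mathbf i$ of a row in a box therefore has $p(\mathbf i)\le p'_{\min}/\rho$.

Consider the two responses $\mathbf b=\pm\mathbf e_{\mathbf i}$. Each has optimal loss $1-\ell^\lambda_{\mathbf i}(\mathbf K)\le1-\varepsilon$, so a $(1+\varepsilon)$-approximation has loss less than $1$. For any fixed $\mathbf x$, the two losses sum to
$$
2+2\|\mathbf K\mathbf x\|_2^2+2\lambda\|\mathbf x\|_2^2\ge2.
$$
No output succeeds for both responses.

Run the algorithm on both responses with the same randomness. The outputs agree unless row $\mathbf i$ is sampled. The two success probabilities thus sum to at most $1+sp(\mathbf i)$, and by assumption they sum to at least $4/3$. It follows that
$$
s\ge\frac1{3p(\mathbf i)}\ge\frac1{12\,\varepsilon\,p'_{\min}}.
$$
The three parts of Theorem 5.1 give the three bounds. ∎
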